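# Noise, Stability, and Replicability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase, Chornomaz, Moran and Yehudayoff used a local Borsuk-Ulam theorem to show that no infinite class has an agnostic list-replicable learner. We show that this obstruction is confined to the leading constant $1$. For every $\alpha\in(0,1)$, a class of Littlestone dimension $d$ can be learned to error $(1+\alpha)\mathrm{OPT}+\varepsilon$ with lists of size $(2/\alpha)^{O(d)}$, independently of $\varepsilon$, from polynomially many examples. Thus, with any multiplicative slack, the same classes are stably learnable with and without noise. Exponential dependence on $d$ is necessary, and every infinite class needs lists of size $\Omega(1/\alpha)$.

We prove sharp results for two further kinds of noise. One list can serve all adversarial corruptions of an $\eta$ fraction of the data, at an additional error of $O(d\eta)$, and the factor $d$ is optimal. If the class attains the Bayes error, arbitrary label noise lengthens the optimal list by at most one. All three results follow from a rounding theorem for near-minimizers over a Littlestone class.

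## 1 Introduction

An algorithm that gives the same answer on two independent samples must round its measurements, and topology limits how well this can be done. When a space is divided into regions, many of them may be forced to meet at one point, and near that point the algorithm cannot commit to few answers. The theorems of Lebesgue, Sperner, and Borsuk and Ulam make this precise. In each, the number of regions that meet grows with the dimension.

In learning theory this number is the *list size*. A learner is list replicable if, for each data distribution, its output almost always lies in a short list (Chase, Moran and Yehudayoff, 2023; Dixon et al., 2023). The optimal list size is the reciprocal of the optimal global stability, a notion due to Bun, Livni and Moran (2020).

Without noise, bounded lists exist exactly for classes of finite Littlestone dimension. With noise, Chase, Chornomaz, Moran and Yehudayoff (2024), henceforth CCMY, proved that they exist only for finite classes. They proposed two relaxations, in which the list size may depend on the excess error or on the error of the class. Both are now understood. The first is achievable for all Littlestone classes, but the lists grow without bound as the accuracy improves (Blondal et al., 2025; Hopkins and Moran, 2025). The second again admits only finite classes (Blondal et al., 2025).

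In this work we show that bounded lists do survive noise, once the learner may lose an arbitrarily small *fraction* of the optimal error. The main results are Theorems A to E, of which Theorem C is the central one.

**Replicable Learning.**

- Every Littlestone class has a learner with error $1.01\,\mathrm{OPT}+\varepsilon$ whose list size is $2^{O(d)}$ for all $\varepsilon$. The loss is charged only on the gap between the class and the Bayes classifier (Theorem C). It follows that the ratio of noise to accuracy decides whether lists stay bounded (Corollary 3).
- The list can be fixed before an adversary corrupts the data. In the worst case this multiplies the corruption rate by $\Theta(d)$ in the error (Theorem D).
- When the class attains the Bayes error, label noise costs at most one extra hypothesis (Theorem E).

**Combinatorics and Topology.** The tool behind these results has two forms, which complement the local Borsuk-Ulam theorem and the colorful chains theorem of CCMY.

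- The infinite-dimensional space of score functions on a Littlestone class has a cover of finite overlap whose sets are labeled by approximate minimizers (Theorem A).
- Every subclass can be summarized by one hypothesis so that every chain of subclasses has few summaries (Theorem B).

**Earlier Techniques.** The realizable learner of Bun, Livni and Moran (2020) has lists of size doubly exponential in $d$. The method of Ghazi et al. (2021) gives $2^{O(d^2)}$, with an additional dependence on $\varepsilon$. Zhang (2026) studies realizable list sizes of sign matrices, also in terms of Littlestone dimension. We claim no priority for the noise-free case of our bound.

From Ghazi et al. we take the idea of scanning nested near-optimal subclasses until a rank stops growing. Our rank is a variant of the midpoint trees of James (1972). Lemma 7 refines the argument for good sets of Malliaris and Shelah (2014). Malliaris and Moran (2021) used online regret bounds to control majority votes, as we do in Lemma 5.

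## 2 Main Results

A class is a nonempty set $H\subseteq\{0,1\}^X$ of hypotheses. A *$0$-block* consists of one hypothesis. A *$t$-block* is a union of two $(t-1)$-blocks such that, at some point of $X$, all members of one are $0$ and all members of the other are $1$. So a $t$-block has $2^t$ members. The Littlestone dimension $\mathrm{Ldim}(H)$ is the supremum of the $t$ for which $H$ contains a $t$-block. Classes of dimension $0$ are singletons, and we ignore them.

**Definition 1 (Consensus).** A hypothesis $g$ is a *$\theta$-consensus* of a class $G$ if $\|g-f\|_\infty\le\theta$ for some finite convex combination $f$ of members of $G$.

In other words, some weighted committee from $G$ supports $g$ at every point by a $1-\theta$ majority. For example, the zero function is a $1/m$-consensus of the indicators of $m$ distinct points.

### 2.1 Topology

Let $\ell_\infty(H)$ be the space of bounded functions $u:H\to\mathbb R$, which we regard as scores to be minimized. Suppose we see $u$ up to a small error and must name a near-minimizer. If the answer has to be in $H$, Sperner's lemma forces unboundedly many possible answers when $H$ is infinite. Allowing a consensus changes this.

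**Theorem A (Rounding).** *Let $\mathrm{Ldim}(H)=d<\infty$, let $0<\theta\le1/20$, and let $\tau>0$. There is a map $\mathrm{Round}:\ell_\infty(H)\to\{0,1\}^X$ such that, for every $u$, the set*
$$\Lambda(u)=\{\mathrm{Round}(\hat u):\|\hat u-u\|_\infty\le\tau\}$$
*has at most $(2e/\theta)^{8d}$ members. Each member is a $\theta$-consensus of $\{h\in H:u(h)\le\inf u+32d\tau\}$.*

The *overlap-degree* of a cover is the largest number of its sets that share a point. The open $\tau$-neighborhoods of the fibers of $\mathrm{Round}$ cover $\ell_\infty(H)$, and their overlap-degree is bounded independently of the scale $\tau$.

### 2.2 Combinatorics

**Theorem B (Chains with few colors).** *Let $\mathrm{Ldim}(H)=d<\infty$ and $0<\theta\le1/20$. One can color every nonempty $G\subseteq H$ by a $\theta$-consensus of $G$ so that every chain of subclasses receives at most $(2e/\theta)^{8d}$ colors. For every $d$ there is a class on which every such coloring gives some chain at least $2^d$ colors.*

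For the lower bound, take the $m=2^{d+1}-1$ coordinate projections on $\{0,1\}^m$, a class of dimension $d$. Any two disjoint subclasses take opposite constant values at some point, so they get different colors. CCMY (Theorem B) show that every coloring with this property gives some chain $\lfloor m/2\rfloor+1=2^d$ colors.

### 2.3 Learning Theory

For a distribution $D$ on $X\times\{0,1\}$, write $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$ and $L_D(H)=\inf_{h\in H}L_D(h)$. The Bayes error $L_D^*$ is the least loss of any hypothesis. We assume the usual measurability conditions for uniform convergence.

**Definition 2 (List size).** Fix a family of distributions and a loss guarantee with a parameter $\varepsilon$. The guarantee is *achievable with lists of size $L$* if for all $\varepsilon,\delta\in(0,1)$ there are a learning rule $A$ and a sample size $n$ with the following property. Every $D$ in the family has a list $\Lambda_D$ of at most $L$ hypotheses, all meeting the guarantee, such that
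$$\Pr_{S\sim D^n}[A(S)\in\Lambda_D]\ge1-\delta.$$

Let $\mathrm{LR}(H)$ be the least list size for $L_D(h)\le\varepsilon$ over realizable distributions, those with $L_D(H)=0$. For $\alpha\ge0$, let $\mathrm{LR}_\alpha(H)$ be the least list size, over all distributions, for
$$L_D(h)\le(1+\alpha)L_D(H)+\varepsilon. \tag{1}$$
Then $\mathrm{LR}(H)\le \mathrm{LR}_\alpha(H)\le\mathrm{LR}_0(H)$. The two ends are known.

**Theorem 1 (Alon et al., 2019; Bun, Livni and Moran, 2020; Chase, Moran and Yehudayoff, 2023).** *$\mathrm{LR}(H)$ is finite if and only if $\mathrm{Ldim}(H)$ is finite.*

**Theorem 2 (CCMY).** *$\mathrm{LR}_0(H)$ is finite if and only if $H$ is finite.*

#### 2.3.1 Agnostic PAC Learning

Every positive $\alpha$ behaves like the realizable case.

**Theorem C (Agnostic learning with bounded lists).** *The following are equivalent for a class $H$:*

- *$\mathrm{Ldim}(H)<\infty$.*
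- *$\mathrm{LR}_\alpha(H)<\infty$ for some $\alpha>0$.*
- *$\mathrm{LR}_\alpha(H)<\infty$ for every $\alpha>0$.*

*More precisely, let $H$ have Littlestone dimension $d<\infty$ and VC dimension $v$, and let $0<\alpha<1$.*

1. *A deterministic learner with lists of size at most $(110/\alpha)^{8d}$ achieves*
$$L_D(h)\le L_D(H)+\alpha\,\big(L_D(H)-L_D^*\big)+\varepsilon \tag{2}$$
*from $O\big(d^2(v+\log\frac1\delta)/\varepsilon^2\big)$ examples. For the weaker guarantee (1), $\tilde O\big(d^2(v+\log\frac1\delta)/(\alpha\varepsilon)\big)$ examples suffice.*
2. *If $H$ is infinite, then $\mathrm{LR}_\alpha(H)\ge1+\frac1{2\alpha}$.*

The projection class above has $\mathrm{LR}(H)=2^d$ (CCMY, Theorem E). So for each fixed $\alpha$ the worst-case list size is $2^{\Theta(d)}$.

The theorem also puts the two relaxations of CCMY on one scale. Let $\mathrm{LR}(H;\gamma,\varepsilon)$ be the least list size that achieves loss $L_D(H)+\varepsilon$, for this one value of $\varepsilon$, over distributions with $L_D(H)\le\gamma$.

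**Corollary 3.** *Let $H$ be infinite with $\mathrm{Ldim}(H)=d<\infty$, and let $0<\varepsilon<\gamma\le1/2$. Then*
$$\frac{\gamma}{2\varepsilon}\le\mathrm{LR}(H;\gamma,\varepsilon)\le\Big(\frac{220\,\gamma}{\varepsilon}\Big)^{8d}.$$

#### 2.3.2 Corrupted Data

Two laboratories rarely sample from exactly the same distribution. Call a learner *$\eta$-robust* if its output lies in $\Lambda_D$ with probability at least $1-\delta$ whenever the sample is drawn from any $D'$ within total variation distance $\eta$ of $D$. The list may not depend on $D'$.

**Theorem D (One list for all corruptions).** *Let $d,v,\alpha$ be as in Theorem C, and let $0<\eta<1$. There is an $\eta$-robust learner with lists of size at most $(110/\alpha)^{8d}$ that achieves*
$$L_D(h)\le L_D(H)+\alpha\,\big(L_D(H)-L_D^*\big)+70\,d\eta$$
*from $O\big((v+\log\frac1\delta)/\eta^2\big)$ examples. The same lists work if an adversary inspects a sample from $D$ and replaces an $\eta$ fraction of it.*

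*The factor $d$ is necessary. For every $d$ there is a class of dimension $d$ with the following property. For each $C<d$ and all sufficiently small $\delta$, an $\eta$-robust learner with loss at most $C\eta$ on realizable distributions needs lists of size $\Omega_{C,d}(1/\eta)$.*

#### 2.3.3 Well-Specified Noise

Call $D$ *well-specified* if $L_D(H)=L_D^*$. This covers random classification noise, Massart noise and Tsybakov noise around a target in $H$. For such $D$, guarantee (2) has leading constant $1$. Let $\mathrm{LR}_{\rm ws}(H)$ be the least list size for $L_D(h)\le L_D(H)+\varepsilon$ over well-specified distributions.

**Theorem E (Label noise costs at most one hypothesis).** *For every class $H$,*
$$\mathrm{LR}(H)\le\mathrm{LR}_{\rm ws}(H)\le\mathrm{LR}(H)+1.$$
*The extra hypothesis is needed only when $L_D^*>(1-\varepsilon)/2$. The upper bound is attained by every cube $\{0,1\}^q$.*

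Our learners are not computationally efficient, and we do not determine the optimal exponent of $1/\alpha$, except when $d=1$ (Remark 9). We also leave the following open.

**Question 4.** Does every class satisfy $\mathrm{LR}_\alpha(H)\le\mathrm{LR}(H)+1$ for some finite $\alpha$? Can the term $d\eta$ in Theorem D be replaced by $v\eta$, with lists still bounded in terms of $d$ and $\alpha$?

## 3 Proofs of Theorems A and B

We give each consensus a rank. We show that ranks are bounded, and that many consensuses of one rank produce a consensus of higher rank. Hence there are few of the top rank.

Throughout this section, $R=8d$ and $\beta=\theta/R$.

### 3.1 Ranks

For $G\subseteq H$, define convex subsets of $[0,1]^X$ by $K_0(G)=\operatorname{conv}G$ and
$$K_{r+1}(G)=\operatorname{conv}\Big\{\tfrac{f_0+f_1}2:\ f_0,f_1\in K_r(G),\ \ f_1(x)-f_0(x)\ge\tfrac9{10}\text{ for some }x\Big\}.$$
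All convex combinations are finite. These sets decrease with $r$ and increase with $G$. The hypotheses of *rank $r$* over $G$ are
$$\mathcal A_r(G)=\{g\in\{0,1\}^X:\ \|g-f\|_\infty\le r\beta\text{ for some }f\in K_r(G)\}.$$
Note that $\mathcal A_r(G)$ increases with $G$, and that $G\subseteq\mathcal A_0(G)$.

**Lemma 5.** *$K_R(H)=\emptyset$. Hence $\mathcal A_r(G)$ is empty for $r\ge R$, and every member of every $\mathcal A_r(G)$ is a $\theta$-consensus of $G$.*

*Proof.* We use the experts of Ben-David, Pál and Shalev-Shwartz (2009). An expert is a deterministic rule that labels $x_i$ after seeing $x_1,\dots,x_i$. They construct
$$N\le\sum_{j\le d}\binom Rj\le(8e)^d$$
experts such that, for every sequence $x_1,\dots,x_R$ and every $h\in H$, some expert outputs $h(x_1),\dots,h(x_R)$.

Suppose that $F_0\in K_R(H)$. We build a random sequence $F_i\in K_{R-i}(H)$. Write $F_{i-1}$ as a convex combination of midpoints, as in the definition, and draw one of them according to its weight. Let $f_0,f_1$ be its endpoints, and let $x_i$ satisfy $f_1(x_i)-f_0(x_i)\ge0.9$. Toss a fair coin $y_i\in\{0,1\}$ and put $F_i=f_{y_i}$. Finally, draw $h\in H$ with mean $F_R$.

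The sequence $F_0,\dots,F_R,h$ is a martingale, so
$$\mathbb E\big[(2y_i-1)(2h(x_i)-1)\big]=\mathbb E\big[(2y_i-1)(2F_i(x_i)-1)\big]=\mathbb E\big[f_1(x_i)-f_0(x_i)\big]\ge0.9.$$

For a fixed expert with outputs $z_i$, the products $(2y_i-1)(2z_i-1)$ are independent uniform signs, because $y_i$ is tossed after $z_i$ is determined. The expected maximum of $N$ sums of $R$ such signs is at most $\sqrt{2R\ln N}$. Some expert always agrees with $h$, so
$$0.9R\le\sqrt{2R\ln N}\le R\sqrt{\ln(8e)/4}<0.88R.$$
This is a contradiction. ∎

For each $g\in\mathcal A_r(G)$, fix $f_g\in K_r(G)$ with $\|g-f_g\|_\infty\le r\beta$.

**Lemma 6.** *If $T\subseteq\mathcal A_r(G)$ is a $t$-block, then the average of $f_g$ over $g\in T$ lies in $K_{r+t}(G)$. In particular, $t\le R-1-r$.*

*Proof.* The case $t=0$ is clear. Otherwise write $T=T_0\cup T_1$, where $T_y$ is a $(t-1)$-block with value $y$ at a point $x$. By induction, the averages over $T_0$ and $T_1$ lie in $K_{r+t-1}(G)$. Since $r\beta\le1/20$, their values at $x$ are at most $1/20$ and at least $19/20$. So their midpoint lies in $K_{r+t}(G)$. The bound on $t$ follows from Lemma 5. ∎

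### 3.2 Counting the Top Rank

Put $c(t)=(2/\beta)^t/t!$. For $1\le t\le R$,
$$\frac{c(t-1)}{c(t)}=\frac{t\beta}2\le\frac1{40}.$$
Thus $c$ is increasing in this range, and
$$\sum_{t<R}c(t)\le c(R)\le(2e/\theta)^{8d}. \tag{3}$$

**Lemma 7.** *Let $\mathcal F$ be a finite class with $\mathrm{Ldim}(\mathcal F)\le s\le R$ and $|\mathcal F|>c(s)$. Then for some $t\ge1$ there is a nonempty disjoint union $\mathcal U\subseteq\mathcal F$ of $t$-blocks whose average is within $t\beta$ of a hypothesis in the supremum norm.*

*Proof.* Choose a nonempty $\mathcal B\subseteq\mathcal F$ that maximizes $|\mathcal B|/c(\mathrm{Ldim}\,\mathcal B)$, and let $t=\mathrm{Ldim}(\mathcal B)$. The ratio exceeds $1$ for $\mathcal F$ and equals $1$ for singletons, so $t\ge1$. By maximality, every subset of $\mathcal B$ that contains no $t$-block has size at most
$$\frac{c(t-1)}{c(t)}\,|\mathcal B|=\frac{t\beta}2\,|\mathcal B|. \tag{4}$$

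Each $x\in X$ splits $\mathcal B$ into two parts. They cannot both contain a $t$-block, so one of them obeys (4). Therefore the majority vote $g$ of $\mathcal B$ is opposed at every point by at most $t\beta|\mathcal B|/2$ members.

Remove $t$-blocks from $\mathcal B$ for as long as possible, and let $\mathcal U$ be their union. The remainder obeys (4), so $|\mathcal U|\ge|\mathcal B|/2$. At every point, then, at most a $t\beta$ fraction of $\mathcal U$ disagrees with $g$. ∎

**Lemma 8.** *Let $r<R$. If $\mathcal A_{r'}(G)=\emptyset$ for all $r'>r$, then $|\mathcal A_r(G)|\le c(R-1-r)$.*

*Proof.* Otherwise take a finite $\mathcal F\subseteq\mathcal A_r(G)$ with more than $c(R-1-r)$ members. By Lemma 6 its dimension is at most $R-1-r$. Lemma 7 gives $t\ge1$, a set $\mathcal U$, and a hypothesis $g$ within $t\beta$ of the average of $\mathcal U$.

Let $f$ be the average of $f_{g'}$ over $g'\in\mathcal U$. By Lemma 6 and convexity, $f\in K_{r+t}(G)$. Also $\|g-f\|_\infty\le t\beta+r\beta$. So $g\in\mathcal A_{r+t}(G)$, a contradiction. ∎

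### 3.3 The Constructions

*Proof of Theorem B.* Let $r(G)$ be the largest $r$ with $\mathcal A_r(G)\ne\emptyset$. Color $G$ by any member of $\mathcal A_{r(G)}(G)$.

It suffices to consider finite chains. Among the members of a chain with $r(G)=r$, let $G^*$ be the largest. All of their colors lie in $\mathcal A_r(G^*)$, which has at most $c(R-1-r)$ members by Lemma 8. Sum over $r$ and use (3). The lower bound was proved in Section 2.2. ∎

*Proof of Theorem A.* Given $\hat u$, define
$$\hat G_r=\{h\in H:\hat u(h)\le\inf\hat u+(4r+1)\tau\}.$$
Let $r$ be the largest index with $\mathcal A_r(\hat G_r)\ne\emptyset$. It exists and is less than $R$, by Lemma 5 and because $\hat G_0\ne\emptyset$. Let $\mathrm{Round}(\hat u)$ be the first member of $\mathcal A_r(\hat G_r)$ in a fixed well-ordering.

Now fix $u$, and define
$$G_r=\{h\in H:u(h)\le\inf u+(4r+3)\tau\}.$$
If $\|\hat u-u\|_\infty\le\tau$, then $\hat u-\inf\hat u$ and $u-\inf u$ differ by at most $2\tau$. Hence
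$$\hat G_r\subseteq G_r\subseteq\hat G_{r+1}\quad\text{for all }r.$$

Suppose that $\hat u$ selects the index $r$. The first inclusion gives $\mathrm{Round}(\hat u)\in\mathcal A_r(G_r)$. The second gives
$$\mathcal A_{r'}(G_r)\subseteq\mathcal A_{r'}(\hat G_{r'})=\emptyset\quad\text{for all }r'>r.$$
So $|\mathcal A_r(G_r)|\le c(R-1-r)$ by Lemma 8.

The sets $\mathcal A_r(G_r)$ depend only on $u$. Summing over the indices selected by some $\hat u$ and using (3) bounds $|\Lambda(u)|$. Each output is a $\theta$-consensus of some $G_r$ with $4r+3\le32d$. ∎

**Remark 9.** If $k\theta<1$, then on any $k$ points a $\theta$-consensus of $H$ agrees with some member of $H$. This follows from a union bound for a random member of the committee.

In particular, for $\theta<1/(d+1)$, every mistake tree of depth $d+1$ shattered by $\mathcal A_r(G)$ would be shattered by $H$. So $\mathrm{Ldim}(\mathcal A_r(G))\le d$, and the bound in Theorems A and B improves to $R\,c(d)\le8d(16e/\theta)^d$. Combined with the next section, this gives $\mathrm{LR}_\alpha(H)=\Theta(1/\alpha)$ for $0<\alpha<1$ and every infinite class of dimension $1$.

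## 4 Proof of Theorem C

If $\mathrm{LR}_\alpha(H)$ is finite, then so is $\mathrm{LR}(H)$, and Theorem 1 gives $\mathrm{Ldim}(H)<\infty$. So the equivalence follows from item 1.

### 4.1 Upper Bound

Let $P$ be the marginal of $D$ on $X$, and let $p(x)=\Pr[y=1\mid x]$. Let $b=\mathbf 1[p\ge1/2]$ be the Bayes classifier, and define a measure $\nu\le P$ by $d\nu=|2p-1|\,dP$. Then
$$L_D(h)-L_D^*=\nu\{h\ne b\},\qquad \nu(X)=1-2L_D^*. \tag{5}$$

**Lemma 10.** *If $g$ is a $\theta$-consensus of $G$, then*
$$L_D(g)-L_D^*\le\frac1{1-\theta}\,\sup_{h\in G}\big(L_D(h)-L_D^*\big).$$

*Proof.* Let $f=\sum_i\lambda_ih_i$ be a convex combination from $G$ within $\theta$ of $g$. Wherever $g\ne b$, we have $\sum_i\lambda_i\mathbf 1[h_i\ne b]=|f-b|\ge1-\theta$. Integrate against $\nu$ and use (5). ∎

*Proof of item 1.* Take $\theta=\alpha/20$. Then $2e/\theta\le110/\alpha$ and $1/(1-\theta)\le1+\alpha/19$. Let $L_S$ denote the empirical loss.

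Set $\tau=\varepsilon/(34d)$ and output $\mathrm{Round}(L_S)$. By VC uniform convergence, $O((v+\log\frac1\delta)/\tau^2)$ examples give $\sup_{h\in H}|L_S(h)-L_D(h)|\le\tau$ with probability at least $1-\delta$. The output then lies in $\Lambda(L_D)$. By Theorem A and Lemma 10, every $g$ in this list satisfies
$$L_D(g)-L_D^*\le\Big(1+\frac\alpha{19}\Big)\big(L_D(H)-L_D^*+32d\tau\big). \tag{6}$$
This implies (2).

For the second sample bound, we round square roots. The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that, with probability at least $1-\delta$,
$$\sup_{h\in H}\big|\sqrt{L_S(h)}-\sqrt{L_D(h)}\big|=O\left(\sqrt{\frac{v\log(2n)+\log(1/\delta)}n}\right).$$
Let $\tau^2$ be a small absolute constant times $\alpha\varepsilon/d^2$, and choose $n$ so that the right side is at most $\tau$. Output $\mathrm{Round}(\sqrt{L_S})$. By Lemma 10 and $L_D^*\ge0$, every $g\in\Lambda(\sqrt{L_D})$ satisfies
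$$\begin{aligned}
L_D(g)&\le\Big(1+\frac\alpha{19}\Big)\Big(\sqrt{L_D(H)}+32d\tau\Big)^2\\
&\le\Big(1+\frac\alpha{19}\Big)\Big[\Big(1+\frac\alpha2\Big)L_D(H)+\Big(1+\frac2\alpha\Big)(32d\tau)^2\Big]\\
&\le(1+\alpha)L_D(H)+\varepsilon.\qquad ∎
\end{aligned}$$

### 4.2 The Lower Bounds

We make the argument of CCMY quantitative. It uses their local theorem and their passage from learners to covers.

**Theorem 3 (CCMY).** *Let $m\ge1$. A finite open cover of $\mathbb S^m$ in which no set contains two antipodal points has overlap-degree at least $(m+3)/2$.*

**Lemma 11.** *Let $Z\subseteq X$ be finite, and let $(D_t)_{t\in T}$ be a continuous family of distributions on $Z\times\{0,1\}$. Suppose a rule has lists of size $L$ on this family, with $\delta<1/(L+1)$. Then $T$ has an open cover $(V_h)_{h\in\{0,1\}^Z}$ of overlap-degree at most $L$ such that $t\in V_h$ only if $h$ is the restriction of a member of $\Lambda_{D_t}$.*

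*Proof.* Let $V_h$ be the set of $t$ for which the output restricts to $h$ with probability greater than $1/(L+1)$. This probability is continuous in $t$, so $V_h$ is open. No $t$ lies in $L+1$ of these sets. They cover $T$ because $(1-\delta)/L>1/(L+1)$. The last property holds because $\delta<1/(L+1)$. ∎

**Lemma 12.** *Let $H$ be infinite with finite Littlestone dimension. There are a function $g:X\to\{0,1\}$, distinct points $x_0,x_1,\dots$, and hypotheses $h_0,h_1,\dots\in H$ such that $h_i(x_j)\ne g(x_j)$ exactly when $i=j$.*

*Proof.* Let $g$ be an accumulation point of $H$ in the compact space $\{0,1\}^X$. Successively choose $h_i\ne g$ in $H$ that agrees with $g$ on $x_0,\dots,x_{i-1}$, and a point $x_i$ where they differ.

By Ramsey's theorem, pass to a subsequence on which the truth of $h_i(x_j)=g(x_j)$ is the same for all $i<j$. If it is always false, then $h_i(x_j)\ne g(x_j)$ exactly when $i\le j$. Binary search then gives infinite Littlestone dimension. So it is always true. ∎

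*Proof of item 2 and Corollary 3.* Fix $m\ge1$ and $0<\lambda\le1$. The set
$$T=\Big\{t\in\mathbb R^{m+2}:\ \sum_jt_j=0,\ \sum_j|t_j|=1\Big\}$$
is an $m$-sphere with antipodal map $t\mapsto-t$.

Define $D_t$ using Lemma 12. It has mass $1-\lambda$ on $(x_0,g(x_0))$. For $1\le j\le m+2$ it has mass $\lambda|t_j|$ on $x_j$, with label $1-g(x_j)$ if $t_j>0$ and label $g(x_j)$ otherwise.

For $1\le i\le m+2$ we have $L_{D_t}(h_i)=\lambda(\frac12-t_i)$. The positive coordinates of $t$ sum to $\frac12$, and there are at most $m+1$ of them. Hence
$$L_{D_t}(H)\le\frac\lambda2\cdot\frac m{m+1}. \tag{7}$$

Every hypothesis $h$ satisfies $L_{D_t}(h)+L_{D_{-t}}(h)\ge\lambda$. So if all list members have loss below $\lambda/2$, no set of the cover in Lemma 11 contains antipodal points. Theorem 3 then gives $L\ge(m+3)/2$.

For item 2, take $\lambda=1$ and $m=\lceil1/\alpha\rceil-1$. Then $\alpha m<1$, so by (7) the right side of (1) is below $\frac12$ for small $\varepsilon$. Thus $L\ge1+1/(2\alpha)$.

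The lower bound in Corollary 3 is trivial if $\gamma\le2\varepsilon$. Otherwise take $\lambda=2\gamma$ and $m=\lceil\gamma/\varepsilon\rceil-2$. Then $\varepsilon<\gamma/(m+1)$, so (7) gives $L_{D_t}(H)+\varepsilon<\gamma=\lambda/2$. Thus $L\ge\gamma/(2\varepsilon)$. The upper bound is item 1 with $\alpha=\varepsilon/(2\gamma)$ and accuracy $\varepsilon/2$. ∎

## 5 Proof of Theorem D

*Upper bound.* Output $\mathrm{Round}(L_S)$ with $\theta=\alpha/20$ and $\tau=2\eta$. With probability at least $1-\delta$, sampling changes the loss of every $h\in H$ by at most $\eta$. Either kind of corruption changes it by at most another $\eta$. So the output lies in $\Lambda(L_D)$, and (6) gives the stated loss.

*Lower bound.* Let $H$ consist of the indicators of sets of at most $d$ nonnegative integers. Its Littlestone dimension is $d$. Let $0\le C<d$ and put $\kappa=1-C/d$. Assume that $\delta\le\kappa/4$ and $\eta\le1/(2d)$, and fix an integer $N\ge1/\eta$.

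For $I\subseteq[N]$ with $|I|\le d$, define a realizable distribution $D_I$ as follows:

- each example $(x,1)$ with $x\in I$ has mass $\eta$;
- each example $(x,0)$ with $x\in[N]\setminus I$ has mass $(1-d\eta)/N$;
- the remaining mass is on $(0,0)$.

When a point $z$ is added to $I$, only the example $(z,1)$ gains mass. So the distribution moves by exactly $\eta$ in total variation.

Choose a uniformly random $d$-set $I\subseteq[N]$ and a uniformly random $z\in I$, and put $J=I\setminus\{z\}$. Let $h$ be the output of the learner on a sample from $D_I$. We estimate $\Pr[h(z)=1]$ in two ways.

With probability at least $1-\delta$, we have $L_{D_I}(h)\le C\eta$, so $h$ misses at most $C$ points of $I$. Given $I$, the point $z$ is independent of $h$. Therefore
$$\Pr[h(z)=1]\ge(1-\delta)\kappa\ge3\kappa/4.$$

By robustness, $h\in\Lambda_{D_J}$ with probability at least $1-\delta$. Each member of that list is positive on at most $C\eta N/(1-d\eta)\le2d\eta N$ points of $[N]\setminus J$. Given $J$, the point $z$ is uniform on $[N]\setminus J$, which has at least $N/2$ elements. For lists of size $L$, therefore,
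$$\Pr[h(z)=1]\le\kappa/4+4d\eta L.$$
Together these give $L\ge\kappa/(8d\eta)$. ∎

## 6 Proof of Theorem E

The plan is to clean the labels with the learner of Theorem C, and then run an optimal realizable learner. The cleaned labels come from a consensus, which need not belong to $H$. We first show that this does no harm.

**Lemma 13.** *Let $\mathrm{LR}(H)=L<\infty$. For all $\varepsilon,\delta\in(0,1)$ there are integers $k\ge2$ and $n_0$, and a rule $A$, with the following property. Suppose that $Q$ is a distribution labeled by a hypothesis $g$, and that on any $k$ points $g$ agrees with some member of $H$. Then there is a list of at most $L$ hypotheses, each of $Q$-loss at most $\varepsilon$, that contains the output of $A$ on $Q^{n_0}$ with probability at least $1-\delta$.*

*Proof.* Put $\zeta=\varepsilon\delta/8$. Let $A$ be a realizable learner with lists of size $L$, loss at most $\zeta$, failure probability $\zeta$, and sample size $n_0$. Choose $M$ with $L/\sqrt M\le\zeta$, and then $k$ with $(Mn_0+1)^2/k\le\zeta$.

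Draw $k$ examples from $Q$. Their empirical distribution $\hat Q$ is realizable. Now draw $Mn_0+1$ examples from $\hat Q$ by choosing random indices. Conditioned on no index repeating, these are independent examples from $Q$. So their joint law is within $\zeta$ of $Q^{Mn_0+1}$ in total variation.

Let $\pi$ be the law of the output of $A$ on $Q^{n_0}$. Run $A$ independently $M$ times, and let $F$ be the largest fraction of the outputs covered by $L$ hypotheses. On samples from $\hat Q$ we have $\mathbb EF\ge1-\zeta$. Hence on samples from $Q$ we have $\mathbb EF\ge1-2\zeta$.

The empirical law $\hat\pi$ of these $M$ outputs satisfies $\mathbb E\sum_h(\hat\pi(h)-\pi(h))^2\le1/M$. Consequently
$$\mathbb EF\le\max_{|\Lambda|\le L}\pi(\Lambda)+\frac L{\sqrt M}.$$
So some list $\Lambda$ of size at most $L$ has $\pi(\Lambda)\ge1-3\zeta$.

The same comparison, for one run and one test example, gives $\mathbb E_{h\sim\pi}L_Q(h)\le3\zeta$. Delete from $\Lambda$ the hypotheses of loss above $\varepsilon$. By Markov's inequality, the remaining mass is at least $1-3\zeta-3\zeta/\varepsilon\ge1-\delta$. ∎

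*Proof of Theorem E.* Realizable distributions are well-specified, which gives the first inequality. For the second, assume $\mathrm{LR}(H)=L<\infty$. Then $\mathrm{Ldim}(H)<\infty$ by Theorem 1.

**The learner.** Given $\varepsilon$ and $\delta$, choose parameters in the following order.

1. Take $k,n_0,A$ from Lemma 13 with parameters $\varepsilon/2$ and $\delta/3$.
2. Take $m$ so that $\Pr[\mathrm{Bin}(m,\varepsilon/2)<n_0]\le\delta/3$.
3. Put $\alpha=1/k$, and let $s$ be the list bound of Theorem C for this $\alpha$.
4. Take $N$ with $(1-\frac1{2s})^N\le\delta/(6m)$.
5. Let $B$ be the learner for (2) from Section 4.1, with accuracy $\varepsilon/(2s)$ and failure probability $\delta/(6mN)$.

The last step is possible because $s$ does not depend on the accuracy.

A *trial* draws a point $x\sim P$ and runs $B$ on $N$ fresh samples. If all $N$ outputs give $x$ the same label, the trial *accepts* $x$ with that label. Our learner performs $m$ trials. If at least $n_0$ accept, it runs $A$ on the first $n_0$ accepted examples. Otherwise it outputs the zero hypothesis.

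**Analysis.** Let $D$ be well-specified, and let $\Lambda$ be the list of $B$ for $D$. By (2) and (5), every $g\in\Lambda$ has $\nu\{g\ne b\}\le\varepsilon/(2s)$. So the set
$$W=\{x:\ g(x)=b(x)\text{ for all }g\in\Lambda\}$$
satisfies $\nu(X\setminus W)\le\varepsilon/2$.

Some $g^*\in\Lambda$ is output by $B$ with probability at least $1/(2s)$. Call a trial *regular* if all its $N$ outputs lie in $\Lambda$ and one of them is $g^*$. All $m$ trials are regular with probability at least $1-\delta/3$, and we condition on this event. The trials remain independent and identically distributed. In each, $x$ still has law $P$.

Let $a$ be the probability that a regular trial accepts. If $a>0$, let $Q$ be the law of an accepted example. This distribution is labeled by $g^*$, which is an $(\alpha/20)$-consensus of $H$. By Remark 9, Lemma 13 applies to $Q$ and gives a list $\Lambda_Q$. If $a=0$, let $\Lambda_Q$ be empty.

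A regular trial accepts every $x\in W$, with label $b(x)$. Hence every $h\in\Lambda_Q$ satisfies
$$\nu\{h\ne b\}\le\nu(X\setminus W)+P\big(W\cap\{h\ne b\}\big)\le\frac\varepsilon2+a\,L_Q(h)\le\varepsilon.$$
Given that $A$ is run, its input has law $Q^{n_0}$. So its output misses $\Lambda_Q$ with probability at most $\delta/3$. There are two cases.

- If $a\ge\varepsilon/2$, then $A$ is run except with probability $\delta/3$. The list $\Lambda_Q$ suffices.
- If $a<\varepsilon/2$, then $\nu(W)\le P(W)\le a$, so $\nu(X)<\varepsilon$. By (5), every hypothesis has excess loss below $\varepsilon$, and $L_D^*>(1-\varepsilon)/2$. We add the zero hypothesis to $\Lambda_Q$.

In both cases the total failure probability is at most $\delta$.

**Sharpness.** The class $H=\{0,1\}^q$ has $\mathrm{LR}(H)=q$ (Chase, Moran and Yehudayoff, 2023). For $t\in[0,1]^q$, let $D_t$ have the uniform marginal on $[q]$ and $\Pr[y=1\mid x=i]=t_i$. Every $D_t$ is well-specified.

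If $t_i\in\{0,1\}$ and $h(i)\ne t_i$, then $h$ has excess loss at least $1/q$. So for $\varepsilon<1/q$, no set of the cover in Lemma 11 meets two opposite facets of $[0,1]^q$. Lebesgue's covering theorem says that such a cover has overlap-degree at least $q+1$. ∎
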